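# The Limits of One Shuffle: Tight Bounds for Private Summation under Pseudonymity

Claude

*Autonomous unpublished manuscript*

## Abstract

Amplification by shuffling concerns protocols that permute the users' records once and then query them adaptively. We determine how accurately such protocols can sum $n$ vectors under central $(\varepsilon,\delta)$-differential privacy, when interaction is unlimited and no local privacy is required.

Let $L=\log(1/\delta)/\varepsilon^2$ and $N=n/L$. On the unit cube of fixed dimension $d$, the optimal mean squared error is $\Theta(L)$ for $d=1$, $\Theta(L\log N)$ for $d=2$, and $\Theta(LN^{1-2/d})$ for $d\ge3$. For every bounded domain in fixed dimension, covering numbers determine the optimum up to a factor $O(\log^2N)$. They do not determine it up to constants: a Cantor set with the covering numbers of the square has optimal error $\Theta(L\log^2N)$.

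The lower bounds allow any number of linkable messages per user, and the upper bounds use one. In contrast, no general amplification theorem for $\varepsilon_0$-locally private protocols can yield error $o(n^{d/(d+2)})$ on the cube.

## 1 Introduction

A data collector who cannot tell which user holds which record can offer better privacy than one who can. Erlingsson et al. [EFM+19] quantified this for the following algorithm: permute the $n$ records at random, then apply a local randomizer to each in turn, choosing it from the earlier outputs. If every randomizer satisfies $\varepsilon_0$-local differential privacy (LDP), the output is centrally private with a much smaller parameter. An asymptotically optimal form of this bound is now known [FMT21].

An optimal amplification bound does not tell us how much the shuffle is worth. Local privacy is sufficient for central privacy of the output, but with adaptive randomizers it is no longer necessary. The collector could also return to records it has already queried. We therefore ask what can be computed after one shuffle by *any* protocol whose transcript is centrally private. We call these protocols *pseudonymous*, since the shuffle gives each user a secret name under which all of its messages can be linked.

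We answer this question for summation. The algorithm of Erlingsson et al. can be polynomially more accurate than any amplification theorem certifies. Above dimension two, however, its error must grow polynomially in $n$, and further interaction does not help.

### 1.1 Background and related work

**Single-message protocols.** The closest results concern one round with one message per user. For constant $\varepsilon$, and ignoring factors of $\log(1/\delta)$, the optimal mean squared error is $n^{1/3}$ for real numbers [BBGN19] and $n^{d/(d+2)}$ in fixed dimension $d$ [AFN+24]. For bits, Ghazi et al. [GKMP20] prove a logarithmic lower bound. In this setting central privacy forces local privacy with parameter about $\log n$ [CSU+19]. That implication fails for adaptive protocols, so a different lower-bound argument is needed.

**Unlinkable messages.** If each user can send several messages that are shuffled separately, the central error $O(1/\varepsilon^2)$ is achievable [BBGN20, GKM+21]. Two such rounds support general secure computation [BHNS20]. Erlingsson et al. close by asking what unlinkable fragments contribute. Our lower bounds show that they give a polynomial gain which interaction cannot replace.

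**Sources of the techniques.** Independence of the inputs given a transcript is standard [BNO08], and posterior variance was used for shuffled summation in [BBGN19]. Letting users choose when to speak resembles random check-ins [BKM+20]. We also use privacy blankets [BBGN19], private quadtrees [CPS+12], balanced quadtrees [BEG94], and flows built from random paths [LP16].

The special role of dimension two parallels the theory of perturbed lattices. There, Holroyd and Soo [HS13] detect a deleted point with slowly varying test functions, and Peres and Sly [PS14] hide one by shifting points along random paths. We borrow both ideas. Our Fourier argument is in the spirit of lattice smoothing [MR07].

### 1.2 Our contributions

Let $\mathrm{Err}(K)$ be the optimal mean squared error of a private pseudonymous protocol that sums points of $K\subseteq[0,1)^d$. We assume $\varepsilon\le1$, $\delta\le1/n$, and that $N$ exceeds a constant.

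**Bounds for every domain.** Let $M_k$ be the number of dyadic cubes of side $2^{-k}$ that meet $K$, and put $a_k=4^{-k}\min\{M_k,N\}$. For $K$ of diameter at least $1/2$, Corollary 3 and Theorem 7 give
$$
L\max_{k\ge0}a_k\ \lesssim\ \mathrm{Err}(K)\ \lesssim\ L\Big(\sum_{k\ge0}\sqrt{a_k}\Big)^2. \tag{1}
$$
The two sides differ by a factor $O(\log^2N)$. If $M_k\asymp2^{sk}$ with $s\ne2$, they agree up to constants: the error is $L$ for $s<2$ and $LN^{1-2/s}$ for $s>2$.

**The critical dimension.** For the square, neither side of (1) is tight. We find the exact order, which completes the picture for cubes:
$$
\mathrm{Err}\big([0,1)^d\big)\asymp
\begin{cases}L,&d=1,\\ L\log N,&d=2,\\ LN^{1-2/d},&d\ge3.\end{cases}
$$
We also give a set with $M_k\asymp4^k$, as for the square, whose error is $\Theta(L\log^2N)$.

**Privacy beyond amplification.** Protocols justified by a general amplification theorem for $\varepsilon_0$-LDP have error $\Omega(n^{d/(d+2)})$ on the cube (Proposition 4). To pass this barrier we extend the swapping argument of [EFM+19]. Local privacy requires every message to be plausible for every input. Theorem 5 requires it to be plausible only for enough of the users who are actually present.

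### 1.3 Organization of the paper

Section 2 defines the model, and Section 3 proves the lower bounds. Section 4 develops two privacy tools, which Section 5 uses to build the matching protocols. Section 6 discusses limitations and open questions.

## 2 Technical Preliminaries and Background

**Notation.** Logarithms are natural, and norms are Euclidean unless marked. Constants in $O,\Omega,\lesssim,\asymp$ depend only on $d$. Throughout, $0<\varepsilon\le1$, $0<\delta\le1/n$, and $N=n/L$ is at least a sufficiently large constant depending on $d$. The domain $K\subseteq[0,1)^d$ is a Borel set of diameter at least $1/2$, which is only a choice of scale. A *cube* is a half-open dyadic subcube of $[0,1)^d$. A cube $Q$ of depth $k$ has side $\ell_Q=2^{-k}$ and center $o_Q$.

**Differential privacy.** Distributions $\mu,\mu'$ are *$(\varepsilon,\delta)$-close* if $\mu(A)\le e^\varepsilon\mu'(A)+\delta$ for every event $A$, and the same holds with the roles exchanged. An algorithm is $(\varepsilon,\delta)$-DP if changing one record gives $(\varepsilon,\delta)$-close outputs. Closeness is preserved by post-processing and by mixing with common weights. Changing $J$ records gives the group privacy bound $\mu(A)\le e^{J\varepsilon}(\mu'(A)+J\delta)$.

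**Definition 1 (Pseudonymous protocol).** Given $D=(x_1,\dots,x_n)\in K^n$, draw a secret uniform permutation $\pi$ and give $x_{\pi(i)}$ to party $i$. The parties, who have independent private coins, then run a finite protocol on a public blackboard. The transcript $Z$ begins with public coins and determines who speaks next. Messages and public coins take countably many values. The protocol is *private* if $D\mapsto Z$ is $(\varepsilon,\delta)$-DP. With estimator $\widehat S$, its *error* is
$$\sup_D\ \mathbb E\Big\|\widehat S(Z)-\sum_ix_i\Big\|^2.$$

Algorithm 4 of [EFM+19], with arbitrary randomizers, is the case in which the parties speak once each, in order.

The probability of a transcript is a product of factors, each depending on at most one party's input. So if the records are i.i.d., the shuffled inputs $Y_1,\dots,Y_n$ are independent given $Z$. The posterior mean is the best estimator, and hence
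$$
\text{error}\ \ge\ \sum_i\mathbb E\operatorname{tr}\operatorname{Cov}(Y_i\mid Z)=\frac12\sum_i\mathbb E\|Y_i-\widetilde Y_i\|^2, \tag{2}
$$
where $\widetilde Y_i$ is an independent draw from the posterior of $Y_i$.

## 3 Lower Bounds for Pseudonymous Protocols

By (2), a transcript that determines the sum accurately must locate most individual inputs accurately. It then also determines the sum of any slowly varying function of the inputs. We choose a function that changes noticeably when a few records move.

**Theorem 2 (Test functions).** Let $P$ be a distribution on $K$, and let $\phi_\tau:K\to[0,1]$ be indexed by a random variable $\tau$. Suppose that $P(\phi_\tau=0)\ge1/2$ and $P(\phi_\tau=1)\ge1/N$ for every $\tau$, and that
$$
\mathbb E_\tau\big(\phi_\tau(x)-\phi_\tau(x')\big)^2\le\mathcal E\,\|x-x'\|^2
$$
for all $x,x'$ in the support of $P$. Then $\mathrm{Err}(K)\ge cL/\mathcal E$ for an absolute constant $c>0$.

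*Proof.* Suppose a private protocol has smaller error, and draw $D\sim P^n$. By (2) and averaging over $\tau$, some $\phi=\phi_\tau$ satisfies
$$\mathbb EV(Z)\le cL,\qquad\text{where } V(Z)=\sum_i\operatorname{Var}(\phi(Y_i)\mid Z).$$
Put $F(D)=\sum_i\phi(x_i)=\sum_i\phi(Y_i)$, $\widehat F(Z)=\mathbb E[F\mid Z]$, and $g=\log(1/\delta)/(8\varepsilon)$. Define
$$B=\{(D,Z):V(Z)\le10cL,\ |\widehat F(Z)-F(D)|\ge g/4\}.$$
Given $Z$, the variable $F$ is a sum of independent terms in $[0,1]$. Bennett's inequality, together with $\log(1+\varepsilon t)\ge\varepsilon\log(1+t)$, gives
$$
\Pr[B]\le2\exp\Big(-\frac g8\log\Big(1+\frac{\varepsilon}{320c}\Big)\Big)\le2\delta^2
$$
for a small enough absolute $c$.

Form $D'$ from $D$ as follows. Independently replace each record having $\phi=0$, with probability $g/(nP(\phi=0))$, by a draw from $P(\cdot\mid\phi=1)$. The number of replacements is $J\sim\mathrm{Bin}(n,g/n)$, and $F(D')=F(D)+J$. The records of $D'$ are i.i.d. from a law $P'$ with
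$$\chi^2(P'\|P)\le(g/n)^2(2+N).$$
Thus $dP'^n/dP^n$ has second moment at most $e^{2g^2/L}=\delta^{-1/32}$. If $Z'$ is a transcript on $D'$, Cauchy–Schwarz gives
$$\Pr[(D',Z')\in B]\le\sqrt{2\delta^{2-1/32}}\le\sqrt\delta. \tag{3}$$

Now let $A_D=\{z:V(z)\le10cL,\ |\widehat F(z)-F(D)|<g/4\}$. By Markov's and Chebyshev's inequalities,
$$\Pr[Z\in A_D,\ g/2\le J\le2g]\ge1-\tfrac1{10}-2\delta^2-4/g\ge\tfrac12.$$
Applying group privacy conditionally on $(D,D')$ yields
$$\Pr[Z'\in A_D,\ g/2\le J\le2g]\ge\tfrac12e^{-2g\varepsilon}-2g\delta\ge\tfrac12\delta^{1/4}-\sqrt{\delta\log(1/\delta)},$$
where we used $L\le n\le1/\delta$. This event implies $(D',Z')\in B$. Since $\delta\le1/n$ is small, we have contradicted (3). ∎

Let $\mathsf C$ be the set of numbers in $[0,1)$ whose base-4 digits all lie in $\{0,2\}$. The set $\mathsf C^4\subset[0,1)^4$ has $M_k\asymp4^k$.

**Corollary 3.** Every domain satisfies $\mathrm{Err}(K)\gtrsim L\max_ka_k$. Moreover,
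$$\mathrm{Err}([0,1)^2)\gtrsim L\log N,\qquad \mathrm{Err}(\mathsf C^4)\gtrsim L\log^2N.$$

*Proof.* *General domains.* Suppose $K$ contains $m$ points at mutual distance at least $\rho$, with $2\le m\le N$. Let $P$ and $\tau$ be uniform on these points, and let $\phi_\tau$ be the indicator of $\tau$. Then $\mathcal E=2/(m\rho^2)$ is admissible, so $\mathrm{Err}(K)\gtrsim Lm\rho^2$.

If $M_k\ge2^{d+1}$, sort the depth-$k$ cubes by the parities of their coordinates. One class supplies at least $M_k/2^d$ points at mutual distance at least $2^{-k}$, and we keep at most $N$ of them. Otherwise $a_k=O(1)$, and two points at distance at least $1/4$ suffice.

*The square.* Let $P$ and $\tau$ be uniform, and identify the square with the torus. Set $\phi_\tau(x)=\phi(x-\tau)$ for a radial function $\phi$. It equals $1$ up to radius $N^{-1/2}$, equals $0$ beyond radius $1/4$, and equals $\log(1/(4t))/\log(\sqrt N/4)$ at intermediate radii $t$. Cauchy–Schwarz along the segment from $x$ to $x'$ shows that we may take
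$$\mathcal E=\int\|\nabla\phi\|^2=\frac{2\pi}{\log(\sqrt N/4)}.$$

*The Cantor set.* View a point as a sequence of digit vectors in $\{0,2\}^4$. Let $P$ make these independent and uniform, and let $\tau\sim P$. Put $H=\lfloor\log_{16}N\rfloor$. Let $H\phi_\tau(x)$ be the length of the common prefix of $x$ and $\tau$, capped at $H$. Then $P(\phi_\tau=0)=15/16$ and $P(\phi_\tau=1)\ge1/N$.

If $x$ and $x'$ share exactly $j$ leading digit vectors, then $\|x-x'\|\ge4^{-j-1}$. For $i\ge1$, the event $|\phi_\tau(x)-\phi_\tau(x')|\ge i/H$ has probability at most $2\cdot16^{-j-i}$. Hence we may take $\mathcal E=O(H^{-2})$. ∎

### 3.1 Lower bound for amplified local protocols

The one-round barrier of [BBGN19, AFN+24] persists under interaction if local privacy is imposed.

**Proposition 4.** If the transcript is $\varepsilon_0$-DP in each party's input even without the shuffle, the error on $[0,1)^d$ is $\Omega(ne^{-2\varepsilon_0/(d+2)})$.

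*Proof.* Take uniform records. The posterior density $f$ of any $Y_i$ satisfies $H:=\sup f\le e^{\varepsilon_0}\inf f$. The bound $f\le H$ forces total variance $\Omega(H^{-2/d})$, and $f\ge He^{-\varepsilon_0}$ forces total variance $\Omega(He^{-\varepsilon_0})$. The larger of the two is $\Omega(e^{-2\varepsilon_0/(d+2)})$. Apply (2). ∎

No theorem valid for all $\varepsilon_0$-LDP randomizers gives $(1,1/2)$-DP when $\varepsilon_0\ge\log n+3$. Indeed, shuffled binary randomized response then outputs some $1$ with probability at most $0.05$ on the all-zero dataset, and at least $0.95$ on its neighbor. So no such theorem can yield error $o(n^{d/(d+2)})$.

## 4 Privacy Amplification via Cover and Flows

Put $\lambda=C_0L$, where the constant $C_0$ is chosen last. Call a quantity *negligible* if it is at most $n^{O(1)}e^{-\Omega(\varepsilon^2\lambda)}$, with constants independent of $C_0$. "With high probability" means except with negligible probability. Since $\delta\le1/n$, a large $C_0$ makes any such bound smaller than $\delta$.

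In a *check-in protocol*, each user secretly and independently chooses a round. It chooses round $j\in[r]$ with probability $p_j$, or *waits* for a final round with probability $p_*\ge1/2$. In its round it sends one anonymous message. The randomizer of each round is determined by the histograms of the earlier rounds. We write $R_j(x)(y)$ for the probability of message $y$ on input $x$ in round $j$.

This is an instance of Algorithm 4 of [EFM+19]. Draw the round sizes publicly from the multinomial distribution, and assign consecutive blocks of shuffled records to the rounds. Given the histograms, the order within each block is uniform.

### 4.1 Amplification by cover

The next theorem reduces privacy of a check-in protocol to privacy of its final round. If a user speaks early, we attribute its message to a waiting user who could have sent it. This swap changes no histogram, so it is unaffected by adaptivity.

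**Theorem 5 (Amplification by cover).** Consider a check-in protocol with $n^{O(1)}$ rounds and possible messages. Fix a constant $\kappa>0$ and the records of $n-1$ users, and let $T$ be the set of these users who wait. Call a run *covered* if:

1. $\sum_{u\in T}R_j(x_u)(y)\ge\kappa\lambda$ for every $j\le r$ and every $y$ that $R_j$ can output;
2. the final-round histograms produced by $T$ and one extra user are $(\varepsilon/4,\text{negligible})$-close for any two records of the extra user.

Suppose runs are covered with high probability, both when the $n$th user is absent and when it holds any given record. Then the transcripts for any two records of the $n$th user are $(\varepsilon,\text{negligible})$-close.

*Proof.* A *configuration* $\omega$ records, for each fixed user $u$, either that it waits, or its round $j_u\le r$ and message $y_u$. It determines $T$, the first $r$ histograms, and all randomizers. Let $P_0$ be its law when the $n$th user is absent.

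Now run the protocol with the $n$th user holding $x$, and build a configuration. If that user waits, record what the others did. If it sends $y$ in round $j\le r$, choose a waiting user $w$ with probability proportional to $R_j(x_w)(y)$, and record instead that $w$ sent $y$ in round $j$. Abort if these weights sum to less than $1$, which has negligible probability. In both cases, the true transcript consists of the histograms of $\omega$, followed by the final-round histogram of $T(\omega)$ and one extra user.

The swap changes no randomizer. Therefore the run that gives $\omega$ upon selecting $w$ has probability
$$P_0(\omega)\,p_*\frac{R_{j_w}(x)(y_w)}{R_{j_w}(x_w)(y_w)}.$$
Multiplying by the selection probability and summing, we obtain $\omega$ with probability $P_0(\omega)W(\omega)$, where
$$
W=p_*\Big(1+\sum_{w\notin T}\frac{R_{j_w}(x)(y_w)}{\sum_{u\in T\cup\{w\}}R_{j_w}(x_u)(y_w)}\Big).
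$$
Terms with denominator below $1$ are omitted, so $W\le n$.

We claim that $|W-1|\le\varepsilon/8$ with high probability under $P_0$. Let $q_j=p_j+\dots+p_r+p_*$. Let $\Lambda_j(y)$ be the sum of $R_j(x_u)(y)$ over the users who have not spoken before round $j$. In a covered run, all relevant $\Lambda_j(y)$ are at least $\kappa\lambda$. For the concentration bounds below, we stop at the first round where this fails.

Given the past, each silent user waits independently with probability $p_*/q_j$. By a Chernoff bound, with high probability every denominator in $W$ equals $(1\pm\varepsilon/25)(p_*/q_j)\Lambda_j(y)$, for the corresponding $j$ and $y$. Then
$$
W=p_*+(1\pm\varepsilon/20)\sum_{j\le r}\ \sum_{w:\,j_w=j}\frac{q_jR_j(x)(y_w)}{\Lambda_j(y_w)}.
$$
Given the past, the silent users' contributions to round $j$ are independent and lie in $[0,1/(\kappa\lambda)]$. Each such user speaks with probability $p_j/q_j$, so the means add up to $p_j\sum_yR_j(x)(y)=p_j$. The conditional variances over all rounds add up to at most $1/(\kappa\lambda)$. By Freedman's inequality, the double sum is $1-p_*\pm\varepsilon/20$ with high probability. This proves the claim.

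Since $W\le n$, the law of the constructed configuration is $(\varepsilon/4,\text{negligible})$-close to $P_0$. On covered configurations, condition 2 lets us replace the extra user's record by a fixed record $x_0$. The true transcript is thus $(\varepsilon/2,\text{negligible})$-close to that of an experiment independent of $x$: draw $\omega\sim P_0$, and run the final round on $T$ and $x_0$. Comparing two values of $x$ through this experiment finishes the proof. ∎

### 4.2 Hiding a message with a flow

In the final round, messages will be vertices of a graph. For each edge, some users send a uniformly random endpoint. The next lemma says that small effective resistance then implies privacy. The difficulty is that low-energy flows are fractional, while the noise is integer-valued.

Orient the edges, and for a vector $\theta$ indexed by edges write $\partial\theta=\sum_e\theta_e(\mathbf 1_{e^+}-\mathbf 1_{e^-})$.

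**Lemma 6 (Flows).** Let $G$ be a connected graph with $n^{O(1)}$ edges whose cycle space is spanned by cycles of length at most four. Let $\xi_e\sim\mathrm{Bin}(m_e,1/2)-m_e/2$ be independent, with $m_e\gtrsim\lambda$ even. Suppose a real vector $\theta$ satisfies
$$\partial\theta=\mathbf 1_{y'}-\mathbf 1_y,\qquad|\theta_e|\le2,\qquad\sum_e\theta_e^2/m_e\lesssim1/\lambda.$$
Then $\partial\xi+\mathbf 1_y$ and $\partial\xi+\mathbf 1_{y'}$ are $(\varepsilon/4,\text{negligible})$-close.

*Proof.* *Fractional shifts.* Fix an edge and write $m=m_e$. Cauchy's beta integral extends the law of $\xi_e$ to real arguments:
$$
\beta(t)=\frac1{2\pi}\int_{-\pi}^{\pi}\cos^m(\omega/2)e^{-it\omega}\,d\omega=\frac{2^{-m}m!}{\Gamma(m/2+1+t)\,\Gamma(m/2+1-t)}.
$$
For $|s|\le2$, let $\nu_s$ be the distribution on integers $|k|\le m/4$ proportional to $\beta(k-s)$. Fix a smooth function $\chi$ that equals $1$ on $[-1,1]$ and is supported in $(-\pi/2,\pi/2)$. Define a signed measure $\widetilde\nu_s$ on $\mathbb Z$, of total mass one, by
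$$\sum_k\widetilde\nu_s(k)e^{ik\omega}=\chi(\omega)\cos^m(\omega/2)e^{is\omega}\qquad(|\omega|\le\pi).$$

We check that $\|\nu_s-\widetilde\nu_s\|_1\le e^{-\Omega(m)}$. The function $(1-\chi(\omega))\cos^m(\omega/2)e^{is\omega}$ extends to a periodic $C^1$ function of $C^1$ norm $e^{-\Omega(m)}$. Its Fourier coefficients $\beta(k-s)-\widetilde\nu_s(k)$ therefore have $\ell_1$ norm $e^{-\Omega(m)}$.

It remains to bound the truncated tail. On $|t|<m/2+1$, the function $\beta$ is positive, even and log-concave, so it is bounded by neighboring binomial probabilities. For $|t|=m/2+u$ with $u\ge1$, the reflection formula gives $|\beta(t)|\le2^{-m}/u^2$. Thus $\sum_{|k|>m/4}|\beta(k-s)|\le e^{-\Omega(m)}$, as required.

Write $\nu_\theta=\bigotimes_e\nu_{\theta_e}$ and $\widetilde\nu_\theta=\bigotimes_e\widetilde\nu_{\theta_e}$. These differ negligibly in $\ell_1$. So do $\nu_{\mathbf 0}$, $\widetilde\nu_{\mathbf 0}$ and the law of $\xi$.

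*The shift moves exactly one message.* Assign an angle $\vartheta_v$ to each vertex, and let $\omega_e\in(-\pi,\pi]$ represent $\vartheta_{e^+}-\vartheta_{e^-}$ modulo $2\pi$. The Fourier transform at $\vartheta$ of the image of $\widetilde\nu_\theta$ under $\partial$ is
$$e^{i\langle\theta,\omega\rangle}\prod_e\chi(\omega_e)\cos^{m_e}(\omega_e/2).$$
If this is nonzero, every $|\omega_e|<\pi/2$. The signed sum of $\omega$ around a cycle of length at most four is then a multiple of $2\pi$ of absolute value below $2\pi$, and so it vanishes. Hence $\omega$ is orthogonal to the cycle space.

Since $\theta$ differs from a path from $y$ to $y'$ by an element of that space, $e^{i\langle\theta,\omega\rangle}=e^{i(\vartheta_{y'}-\vartheta_y)}$. The image of $\widetilde\nu_\theta$ is therefore exactly the image of $\widetilde\nu_{\mathbf 0}$, translated by $\mathbf 1_{y'}-\mathbf 1_y$.

*The shift is hard to detect.* For $|t|\le m/4+2$ we have $|(\log\beta)''(t)|=O(1/m)$, and $(\log\beta)'(0)=0$. Thus $f(k)=\log(\beta(k-s)/\beta(k))$ satisfies $|f(k)|\lesssim|s|(|k|+2)/m$. Under $\nu_0$, its sub-Gaussian norm is $O(|s|/\sqrt m)$. Since $\nu_s/\nu_0=e^f/\mathbb Ee^f$, multiplying over the edges gives, for $|\alpha|\ge1$,
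$$\log\mathbb E_{\nu_{\mathbf 0}}(\nu_\theta/\nu_{\mathbf 0})^\alpha\lesssim\alpha^2\sum_e\theta_e^2/m_e\lesssim\alpha^2/\lambda.$$
Apply Markov's inequality with $\alpha=1+t$ and $\alpha=-t$, where $t$ is a small constant times $\varepsilon\lambda$. In either direction, the privacy loss exceeds $\varepsilon/4$ with negligible probability. Applying $\partial$ proves the lemma. ∎

## 5 A Matching Protocol for Summation

**Theorem 7.** For every domain there is a private check-in protocol with error $O\big(L(\sum_k\sqrt{a_k})^2\big)$. For the square there is one with error $O(L\log N)$. Both use $O(\log\log n)$ rounds and one message of $O(\log n)$ bits per user.

**Outline.** Survey rounds of increasing size build a map of the well-populated cubes. Once a cube is mapped, its own users supply the cover for messages about it, at a cost in variance proportional to its squared side. The final round joins the cubes into a network of low resistance. The *tree variant* uses parent–child edges and works for every domain. The *planar variant*, for the square, joins neighboring cubes instead.

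**Setup.** Let $h=\lceil\log_4N\rceil$ and $S=\sum_k\sqrt{a_k}\le2\sqrt N$. For a cube $Q$ of depth $k\le h$, put $c_Q=c_k=\lambda S/\sqrt{a_k}$. Then
$$\sum_{k\le h}\lambda/c_k\le1,\qquad c_0\le n/2,\qquad n4^{-h}\le\lambda. \tag{4}$$
The target error is $\Psi=\lambda S^2$ in the tree variant and $\Psi=\lambda h$ in the planar variant. In the latter, $c_k\asymp\lambda h$ for all $k\le h$.

Let $n_Q$ be the number of records in $Q$, and call $Q$ *heavy* if $n_Q\ge\lambda$. At most $4^ka_k$ cubes of depth $k$ are heavy. Consequently
$$\lambda\sum_{Q\text{ heavy}}\ell_Q^2\lesssim\Psi,\qquad\sum_{B\in\mathcal B}c_B\ell_B^2\lesssim\Psi \tag{5}$$
for any family $\mathcal B$ of disjoint cubes of depth at most $h$ with heavy parents. The second bound uses $\sum_kc_ka_k\le\lambda S^2$ in the tree variant and $\sum_B\ell_B^2\le1$ in the planar variant.

**Messages.** A message is a pair $(Q,\sigma)$ with $\sigma\in\{\pm1\}^d$. Its *value* is $o_Q+12\ell_Q\sigma$. For $\|x-o_Q\|_\infty\le6\ell_Q$, let $\mathrm{Round}_Q(x)$ output $(Q,\sigma)$ with independent signs and $\mathbb E\sigma=(x-o_Q)/(12\ell_Q)$. Its value has mean $x$ and lies within $O(\ell_Q)$ of $x$. Each sign vector has probability at least $4^{-d}$.

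The server outputs the sum of all values. The *cost* of a message is the squared distance from its value to its sender's record.

### 5.1 The survey rounds

Let $b_1$ be the largest integer with $\lambda2^{db_1}\le n/4$. Put $b_{j+1}=\lceil\frac{d+1}{d+2}b_j\rceil$, stopping at the first $r$ with $b_r\le20(d+2)$. The $b_j$ strictly decrease and are at least $12$, and $r=O(\log\log n)$. Set $p_j=2^{-(d+1)b_j}$, so that $p_*\ge1/2$.

Round $j$ uses a *map* $\mathcal C_j$, which is a set of cubes closed under taking ancestors, with estimates $\widehat n_Q$. The root is always mapped, with estimate $n$, and $\mathcal C_1$ contains nothing else. Let $\ell_j(x)$ be the side of the smallest cube of $\mathcal C_j$ containing $x$.

> **Algorithm 1: Survey round $j$, with $b=b_j$.**
>
> *User with record $x$:*
> 1. Select at most one $Q\in\mathcal C_j$ containing $x$, each with probability $\lambda2^{db}/\widehat n_Q$.
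> 2. If $Q$ is selected, send a *cover report*. With probability $1/2$, this is a uniform $(B,\sigma)$ with $B\subset Q$ exactly $b$ levels below $Q$. Otherwise it is $\mathrm{Round}_Q(2x-o_Q)$.
> 3. If none is selected, send the *true report* $\mathrm{Round}_B(x)$, where $B\ni x$ has side $2^{-b}\ell_j(x)$.
>
> *Server:*
> 1. Let $z_B$ count this round's messages whose cube is contained in $B$.
> 2. Put a non-root cube $B$ of depth at most $h$ in $\mathcal C_{j+1}$ if $z_A\ge c_A$ for every non-root $A\supseteq B$. Set $\widehat n_B=z_B/p_j$.

Both kinds of report are unbiased. The root is selected with probability at most $1/4$, and any other $Q$ with probability at most $2^{-b_{j-1}}\lambda/c_Q$. By (4), a report is true with probability at least $1/2$.

**Lemma 8 (Survey).** Run the survey on any $n$ or $n-1$ records, and let $V_j=\sum_u\ell_j(x_u)^2$. With high probability:

1. every mapped cube $Q$, in every round, is heavy and satisfies $\widehat n_Q/20\le n_Q\le20\widehat n_Q$;
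2. at least a quarter of the users in each mapped cube wait;
3. $V_{r+1}=O(\Psi)$.

The expected total cost of the survey messages is $O(\Psi)$.

*Proof.* Only $n^{O(1)}$ cubes are involved. With high probability, a quarter of the users in each heavy one wait. It thus suffices to prove item 1, by induction on $j$, in order to obtain item 2.

Condition on the past before round $j$. Call $B$ *visible* if it lies at most $b$ levels below a cube of $\mathcal C_j$, possibly itself. An invisible cube has $z_B=0$. If $B$ is visible, every true report from a user in $B$ counts toward $z_B$.

Each silent user speaks with probability between $p_j$ and $2p_j$. Users outside $B$ contribute to $z_B$ only through cover reports for at most $b$ ancestors of $B$. Their expected contribution is at most
$$2p_j\cdot b\cdot20\lambda2^{db}=40b2^{-b}\lambda\le\lambda/4.$$
Hence $\mathbb Ez_B\le2p_jn_B+\lambda/4$. If $B$ is heavy and visible, also $\mathbb Ez_B\ge p_jn_B/8$. Chernoff bounds give, with high probability,
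$$
z_B\le4p_jn_B+3\lambda/4\ \text{ for all }B,\qquad z_B\ge p_jn_B/16-\lambda/4\ \text{ for visible }B.
$$
The second bound is trivial when $B$ is not heavy.

If $z_B\ge c_B\ge\lambda$, these bounds give $\lambda\le\widehat n_B/16\le n_B\le20\widehat n_B$, which proves item 1. If $B$ is visible and $z_B<c_B$, they give $n_B\le20c_B/p_j$.

For a record $x$, let $B$ be the largest cube containing $x$ that is not in $\mathcal C_{j+1}$, so that $\ell_{j+1}(x)=2\ell_B$. There are three possibilities: $B$ has depth $h+1$; $B$ is visible with $z_B<c_B$; or $B$ is invisible, in which case $\ell_{j+1}(x)\le2^{-b}\ell_j(x)$. By (4) and (5),
$$V_{j+1}\le O(\Psi/p_j)+4^{-b_j}V_j.$$
We have $V_1\le n\lesssim\Psi/p_1$ and $1/p_{j-1}\le2^{b_j}/p_j$. Induction now gives, with constants independent of $j$,
$$4^{-b_j}V_j\lesssim2^{-b_j}\Psi/p_j,\qquad V_{j+1}\lesssim\Psi/p_j.$$
Since $p_r=\Omega(1)$, item 3 follows.

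When these bounds hold at the start of round $j$, its conditional expected cost is
$$O\Big(p_j4^{-b_j}V_j+p_j\lambda2^{db_j}\sum_{Q\in\mathcal C_j}\ell_Q^2\Big)=O(2^{-b_j}\Psi).$$
These terms sum to $O(\Psi)$. Every message costs $O(1)$, so failure events contribute negligibly. ∎

### 5.2 The final round

The server marks some cubes of $\mathcal C_{r+1}$ as *active*. The active cubes are closed under taking ancestors. They determine the *split* cubes, the *leaves* (unsplit children of split cubes), and a list $\mathcal N(A)$ for each active $A$:

- **Tree variant.** The split cubes are the active ones. The list $\mathcal N(A)$ consists of $A$ and its children.
- **Planar variant.** A cube is split if its closure meets that of an active cube of the same size. The list $\mathcal N(A)$ consists of the leaves of side $\ell_A$ or $\ell_A/2$ inside $5A$, the closed concentric square of side $5\ell_A$.

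In both variants, ancestors of split cubes are split, so the leaves partition $[0,1)^d$. Each list has $O(1)$ members. The list of a depth-$k$ cube depends only on active cubes of depth at most $k+1$, so the following construction is well defined.

> **Algorithm 2: Final round.**
>
> *Server:* Make the root active, with survival probability $s_{\rm root}=1$. For $k=0,\dots,h$:
> 1. For each active $A$ of depth $k$, activate each child $B\in\mathcal C_{r+1}$ with $s_A\widehat n_B\ge4c_B$.
> 2. For each such $A$, put $\gamma_A=c_A/(s_A\widehat n_A)$ if $\mathcal N(A)\ne\emptyset$, and $\gamma_A=0$ otherwise. Give its children survival probability $s_A(1-\gamma_A)$.
>
> *User with record $x$:*
> 1. Descend through the active cubes containing $x$, stopping at $A$ with probability $\gamma_A$.
> 2. On stopping at $A$, send $\mathrm{Round}_Q(x)$ for a uniform $Q\in\mathcal N(A)$.
> 3. If no stop occurs, send $\mathrm{Round}_Q(x)$ for the leaf $Q\ni x$.

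By (4) and induction, $\gamma_A\le1/2$, since an active child has $s_B\widehat n_B\ge s_A\widehat n_B/2\ge2c_B$. If $\mathcal N(A)\neq\emptyset$, a user in $A$ stops there with overall probability $c_A/\widehat n_A$. The rounding on stopping is defined because $\|x-o_Q\|_\infty\le3\ell_A\le6\ell_Q$.

**Lemma 9 (Privacy).** Both variants are $(\varepsilon,\text{negligible})$-DP.

*Proof.* We verify the conditions of Theorem 5. By Lemma 8, with high probability each mapped $Q$ contains $\Omega(\widehat n_Q)$ users of $T$. Every possible survey message is a possible cover report for some mapped $Q$, and each record in $Q$ produces it with probability at least $\frac124^{-d}\lambda/\widehat n_Q$. This gives condition 1.

*The graph.* For condition 2, form a graph on cubes. In the tree variant, join each active cube to its children. In the planar variant, join leaves that share a boundary segment of positive length. Identify $Q$ with the message $(Q,(1,\dots,1))$, and attach the other messages $(Q,\sigma)$ to it by pendant edges. The first graph is a tree. The second is planar, and each bounded face corresponds to a point where three or four leaves meet. Both satisfy the cycle condition of Lemma 6.

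Assign each edge to an active $A$ whose list contains the cubes of both endpoints. In the tree variant, a parent–child edge is assigned to the parent.

To see that this is possible in the planar variant, take adjacent leaves with $\ell_Q\le\ell_{Q'}$. The parent of $Q$ touches an active $A$ with $\ell_A=2\ell_Q$, so $Q'$ is within $\ell_\infty$ distance $\ell_A$ of $A$. If $\ell_{Q'}>\ell_A$, the ancestor of $A$ with side $\ell_{Q'}$ would touch $Q'$, and $Q'$ would be split. Thus $\ell_{Q'}\le\ell_A$, and both leaves belong to $\mathcal N(A)$. This also shows that the degrees are bounded.

*Edge noise.* A user stopping at $A$ sends each message on the cubes of $\mathcal N(A)$ with probability $\Omega(1)$. Its law is therefore a mixture in which, for each edge assigned to $A$, it *serves* that edge with probability $\Omega(1)$ by sending a uniform endpoint. With high probability, every such edge $e$ is served by at least $m_e$ users of $T$, for a fixed even $m_e\asymp c_A$.

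Condition on the mixture choices, and select $m_e$ serving users for each edge. Condition further on all other messages, including the extra user's messages $y$ and $y'$ under its two records. Up to a common translation, the two histograms are $\partial\xi+\mathbf 1_y$ and $\partial\xi+\mathbf 1_{y'}$. It remains to find the flow required by Lemma 6.

*Tree flow.* The path from $y$ to $y'$ uses at most two edges at each depth and two pendant edges. By (4), $\sum_e\theta_e^2/m_e=O(1/\lambda)$.

*Planar flow.* Let $o,o'$ be the centers of the leaves of $y,y'$, and let $U$ be uniform in the square. Follow the segments from $o$ to $U$ and from $U$ to $o'$. Almost surely they avoid all corners of leaves, and so trace a walk in the graph. Add pendant edges at the ends if needed. Let $\theta_e$ be the expected signed number of crossings of $e$. Then $\partial\theta=\mathbf 1_{y'}-\mathbf 1_y$ and $|\theta_e|\le2$.

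The first segment meets a leaf $Q$ with probability $O(\ell_Q/(\ell_Q+\operatorname{dist}(o,Q)))$, by considering the angle that $Q$ subtends at $o$. All leaves have side at least $2^{-h-1}$, so
$$
\sum_Q\frac{\ell_Q^2}{(\ell_Q+\operatorname{dist}(o,Q))^2}\lesssim\int_{[0,1)^2}\frac{du}{(2^{-h}+\|u-o\|)^2}\lesssim h.
$$
The same holds for $o'$. Bounded degrees give $\sum_e\theta_e^2=O(h)$. Since $m_e\asymp\lambda h$, Lemma 6 applies. ∎

**Lemma 10 (Utility).** The error is $O(\Psi)$.

*Proof.* Given all round choices and the earlier messages, each message's value is unbiased. The mean squared error therefore equals the expected total cost. By Lemma 8, it suffices to bound the cost of the final round on the event described there.

In expectation, at most $20c_A$ users stop at $A$, each at cost $O(\ell_A^2)$. In the tree variant, active cubes are heavy, so the total is $O(\sum_kc_ka_k)=O(\Psi)$. In the planar variant, charge each $A$ with a nonempty list to a leaf in that list. Each leaf is charged $O(1)$ times, by cubes of comparable size. The leaves have total area one, so the total is $O(\lambda h)=O(\Psi)$.

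For a user who does not stop, let $B$ be the largest inactive cube containing its record, and let $A$ be the parent of $B$. The user's leaf lies in $B$, so its cost is $O(\ell_B^2)$. If $B\notin\mathcal C_{r+1}$, then $\ell_A=\ell_{r+1}(x)$, and these users cost $O(V_{r+1})=O(\Psi)$ in total. Otherwise $s_A\widehat n_B<4c_B$, so the expected number of such users in $B$ is at most $s_An_B\le80c_B$. These cubes $B$ are disjoint and have heavy parents, so (5) bounds their cost by $O(\Psi)$. ∎

*Proof of Theorem 7.* Choose $C_0$, depending only on $d$, so that the negligible term in Lemma 9 is at most $\delta$. Lemma 10 gives the error bounds. There are $r+1=O(\log\log n)$ rounds, and every message names a cube of depth at most $h+b_1=O(\log n)$. ∎

For $\mathsf C^4$ we have $\sum_k\sqrt{a_k}\asymp\log N$. Theorem 7 and Corollary 3 thus give all the rates stated in Section 1.2.

## 6 Discussion and Future Work

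For summation on the cube, three uses of anonymity have different power. At constant $\varepsilon$, polynomially small $\delta$ and $d\ge3$, and up to logarithms, amplifying local privacy gives error $n^{d/(d+2)}$. The best use of one shuffle gives $n^{(d-2)/d}$. Unlinkable fragments give constant error. The middle rate is attained by the sequential algorithm of Erlingsson et al., and revisiting users cannot improve it.

The gain over amplification requires more trust. Our messages have no local privacy guarantee, the choice of round must stay hidden, and the cover for a region comes from the users in that region. We prove nothing about an adversary who corrupts those users. The lower bounds hold even when everyone is honest.

Two mathematical questions remain. First, the square and the Cantor set show that a constant-factor formula for every domain must involve more than covering numbers. The best bound obtainable from Theorem 2 is a natural candidate. Second, Theorem 2 has no dependence on the dimension, but the constants in our protocols grow at least exponentially with it. The optimal error when $d$ grows with $n$ is not settled here.
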